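\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{proposition}[thm]{\bf Proposition}
\newtheorem{defn}[thm]{\bf Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{\bf Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}
\title{Non-parametric estimation of the claim intensity for a perturbed risk process whose claims cannot be detected}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a classical risk process perturbed by diffusion, with claims of size at least $\Gamma$, observed at $n$ time points with step $h$. Unless $h\log n$ is small, a threshold cannot identify the claims. We ask whether they can still be counted. We show that the minimax rate for the claim intensity is $n^{-\alpha(\sigma^2h\log n)}$ up to lower order factors, where $\alpha$ solves an obstacle problem in the complex plane. Below a critical value of $\sigma^2h\log n$, which is at least $\pi^2\Gamma^2/4$, the intensity can be estimated with the same limit law as if all claims were observed. For a fixed step the rate is faster than every power of $\log n$. No smoothness of the claim distribution is needed.
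\end{abstract}
\end{frontmatter}

\section{Introduction}
The reserve of an insurer is often described by
\begin{equation}\label{model}
X_t=x_0+ct+\sigma W_t-\sum_{i=1}^{N_t}\gamma_i .
\end{equation}
Here $c>0$ is the known premium rate, $W$ is a Wiener process, $N$ is a Poisson process of intensity $\lambda$, and the claims $\gamma_i$ have distribution $F$. All these random objects are independent, and $\lambda,F,\sigma$ are unknown.

The model goes back to Gerber \cite{Gerber}; see also \cite{DG}. Following Shimizu \cite{Shimizu}, Cai, Guo and You \cite{CGY} estimate its characteristics from the increments $\Delta_iX=X_{ih_n}-X_{(i-1)h_n}$, $1\le i\le n$. They assume $0<\Gamma\le\gamma_i<Q$ and, as in \cite{Mancini,SY}, record a claim whenever $|\Delta_iX|$ exceeds a threshold. The number of recorded claims, divided by $T_n=nh_n$, estimates $\lambda$. Their Lemma 3.3 gives the rate $T_n^{-1/2}$ and the limit law $N(0,\lambda)$, under conditions which imply $nh_n^2\to0$.

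The bound $\Gamma$ makes every claim visible, but only while
$$\kappa_n=\sigma^2h_n\log n$$
is small. The threshold $\Gamma/2$ raises about $n^{1-\Gamma^2/(8\kappa_n)}$ false alarms, and for a fixed step it misjudges a positive fraction of the intervals. This leads to our question: \emph{how well can the claims be counted when they can no longer be detected?}

We prove that for bounded $h_n$ and $\kappa_n$ bounded away from zero, the minimax risk $R_n$ for $\lambda$ satisfies
$$\log R_n=-\alpha(\kappa_n)\log n+O(\sqrt{\kappa_n}\,\log\log n),$$
with $\alpha$ as in Definition \ref{def}. (If $\sigma$ is unknown, $\kappa_n$ is computed with its largest possible value.) There are three regimes.

$\bullet$ If $\kappa_n\to\kappa<\kappa_c$, a corrected threshold estimator has the rate $T_n^{-1/2}$ and the limit law $N(0,\lambda)$, exactly as $N_{T_n}/T_n$ does. The critical value satisfies $\kappa_c\ge\pi^2\Gamma^2/4\approx2.47\,\Gamma^2$, and $\kappa_c<2.83\,\Gamma^2$ if $Q\ge2\Gamma$. Estimators which see only the output of a threshold filter lose this rate once $\kappa>\Gamma^2$.

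$\bullet$ If $\kappa_n\to\kappa\in(\kappa_c,\infty)$, the rate is polynomial with exponent $\alpha(\kappa)<1/2$.

$\bullet$ If $\kappa_n\to\infty$, in particular for a fixed step, then
\begin{equation}\label{rates}
\log\frac1{R_n}\sim
\begin{cases}
\displaystyle \log\frac{\sqrt Q+\sqrt\Gamma}{\sqrt Q-\sqrt\Gamma}\cdot\frac{\log n}{\log(h_n\log n)},&Q<\infty,\\[3mm]
\displaystyle C_*\Big(\frac{\Gamma^2}{\sigma^2h_n}\Big)^{1/4}(\log n)^{3/4},&Q=\infty,
\end{cases}
\end{equation}
where $C_*\in(0.92,1.12)$ is an absolute constant.

The choice of threshold at high frequency is studied in \cite{FN}. For a fixed step, Gugushvili \cite{Gug} estimates $\lambda$ at logarithmic rates when the jump density is smooth. Logarithmic rates are also optimal for the mass of an atom in Gaussian deconvolution under smoothness assumptions \cite{CJ,GES}. Carpentier and Verzelen \cite{CV} treat the related problem of counting the non-zero coordinates of a Gaussian mean. To our knowledge, neither the rates above nor the transition at $\kappa_c$ has been obtained before.

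Several of our tools come from earlier work. The reduction to a Hellinger modulus is due to Donoho and Liu \cite{DL}. Polyanskiy and Wu \cite{PW} bound such moduli in other mixture models by duality and complex analysis. Wu and Yang use a gap and Chebyshev polynomials to count unseen symbols \cite{WY1}, and moment comparison for Gaussian mixtures \cite{WY2}; the first line of \eqref{rates} is close to these works in spirit. Definition \ref{def} is an extremal problem of weighted potential theory \cite{ST}.

Section \ref{pre} contains the notation and the estimators. In Section \ref{prop} we prove the minimax theorem and the asymptotic normality. Section \ref{exp} studies the exponent $\alpha$, and Section \ref{filter} gives the comparison with the threshold filter.

\section{Preliminaries}\label{pre}
\subsection{General Notation}
We work under two conditions.

\medskip
$\mathbf A.$ The parameter $(\lambda,F,\sigma)$ ranges over the set $\Theta$ on which $\lambda\in[\lambda_-,\lambda_+]$, $\sigma\in[\sigma_-,\sigma_+]$ and $F$ is any distribution on $J=[\Gamma,Q]\cap\mathbb R$. The bounds $0<\lambda_-<\lambda_+$, $0<\sigma_-\le\sigma_+$ and $0<\Gamma<Q\le\infty$ are known.

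$\mathbf B.$ The sequence $h=h_n$ is bounded, and $\kappa_n=\sigma_+^2h_n\log n$ is bounded away from zero.

\medskip
The following notation is used throughout.

$\bullet$ $L=\log n$; $\phi_v$ is the centred normal density with variance $v$; $\delta_0$ is the unit mass at $0$; complex numbers are written $z=x+iy$.

$\bullet$ $C$ and $c_0$ are large and small positive constants which may change from line to line. They do not depend on $n$ or on the parameter, and $n$ is always large enough.

$\bullet$ $A\lesssim B$ means $A\le L^{C\sqrt{\kappa_n}}B$. This factor is $n^{o(1)}$, and it is a power of $\log n$ when $\kappa_n$ is bounded.

$\bullet$ $Y_i=ch-\Delta_iX$. These variables are i.i.d.\ with density $p=\Pi*\phi_{\sigma^2h}$, where $\Pi=\exp\{\lambda h(F-\delta_0)\}$ is a convolution exponential.

$\bullet$ For two parameters, $H$ is the Hellinger distance $\|\sqrt{dP}-\sqrt{dP'}\|_2$ between the corresponding laws of $Y_1\wedge4L$.

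$\bullet$ $R_n=\inf\sup_\Theta E|\lambda_n^*-\lambda|$, the infimum being over all estimators $\lambda_n^*$.

$\bullet$ $S=\{0\}\cup\bigcup_{k\ge1}kJ$ is the set of possible aggregate claims, and $d(z)=\dist(z,S)$. Thus $d(z)^2=d(x)^2+y^2\le|z|^2$. For real $t$ we have $d(t)=|t|$ if $t\le\Gamma/2$, $d(t)\le\Gamma/2$ if $t\ge0$, and $d(t+s)\le d(t)$ if $s\in S$.

\begin{defn}\label{def}
A subharmonic function $u$ on $\mathbb C$ is $\kappa$-admissible if
$$u\le0\ \text{ on }J,\qquad u(z)\le\Psi_\kappa(z):=\frac12+\frac{d(z)^2}{2\kappa}\ \text{ on }\mathbb C .$$
We denote by $\alpha(\kappa)$ the supremum of $u(0)$ over all $\kappa$-admissible $u$.
\end{defn}

Clearly $0\le\alpha\le1/2$ and $\alpha$ is non-increasing. If $u$ is $\kappa$-admissible and $\kappa'>\kappa$, then $\kappa u/\kappa'$ is $\kappa'$-admissible. So $\kappa\alpha(\kappa)$ is non-decreasing, and $\alpha$ is continuous. We put $\kappa_c=\sup\{\kappa:\alpha(\kappa)=1/2\}$.

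Besides standard facts on subharmonic functions \cite{Ransford}, we use four results. Write $dm=(1+|z|^2)^{-2}dx\,dy$.

\medskip
(T1) (Le Cam and Birg\'e, see \cite{Birge}.) Given a finite family $\mathcal P$ of laws and $n$ i.i.d.\ observations from any law $P$, there is an estimator $\hat P\in\mathcal P$ with $EH^2(\hat P,P)\le C\{\min_{P'\in\mathcal P}H^2(P',P)+n^{-1}(1+\log|\mathcal P|)\}$.

(T2) (Ohsawa and Takegoshi, in the form of \cite{Ohsawa}.) If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(0)>-\infty$, there is an entire $G$ with $G(0)=1$ and $\int|G|^2e^{-\varphi}dm\le Ce^{-\varphi(0)}$. The constant is absolute.

(T3) (H\"ormander \cite[Theorem 4.4.2]{Hor}.) If $\varphi$ is subharmonic on $\mathbb C$ and $\int|k|^2e^{-\varphi}dx\,dy<\infty$, then $\bar\partial f=k$ has a solution with $\int|f|^2e^{-\varphi}dm\le\int|k|^2e^{-\varphi}dx\,dy$.

(T4) In the disc $|z|<r$ slit along $[0,r)$, the harmonic measure of the circle is $\omega_r(z)=\frac4\pi\re\arctan\sqrt{-z/r}\le\frac4\pi\sqrt{|z|/r}$.

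\medskip
Apply (T4) in discs of a fixed small radius centred on $J$. For $\kappa\ge c_0$, every $\kappa$-admissible $u$ then satisfies
\begin{equation}\label{slit}
u(z)\le C\dist(z,J)^{1/2}\qquad\text{if }\dist(z,J)\le1 .
\end{equation}
Hence the upper semicontinuous regularization of the supremum of all admissible functions is admissible. In particular the supremum in Definition \ref{def} is attained.

\subsection{Estimators of the unknown parameters}
Since $\sigma^2h\ge c_0/L$, each density $p$ is entire and bounded by $C\sqrt L$ on the strip $|y|\le L^{-1/2}$. Its mass below $-4L$ is at most $n^{-2}$. Divide $[-4L,4L]$ into $O(L^{3/2})$ intervals of length at most $L^{-1/2}$. On each of them $p$ is within $n^{-2}$ of a Taylor polynomial of degree $O(L)$. Rounding the coefficients, we obtain a set $\Theta_n\subset\Theta$ with $\log|\Theta_n|\le L^4$ such that every parameter is within $H^2\le1/n$ of an element of $\Theta_n$ (compare \cite{GV}).

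Let $(\hat\lambda_n,\hat F_n,\hat\sigma_n)\in\Theta_n$ be the estimator (T1) based on the variables $Y_i\wedge4L$, and let $\hat p_n$ be the corresponding density. Its distance $H$ from the true parameter satisfies
\begin{equation}\label{hell}
\sup_\Theta EH^2\le CL^4/n .
\end{equation}
Our second estimator is a threshold count whose bias is removed with the help of the first:
\begin{equation}\label{onestep}
\widetilde\lambda_n=\hat\lambda_n+e^{\hat\lambda_nh}\Big(\frac1{T_n}\sum_{i=1}^nI_{\{Y_i>\Gamma/2\}}-\frac1h\int_{\Gamma/2}^\infty\hat p_n(t)\,dt\Big).
\end{equation}

\begin{remark}
These estimators show what the data allow. We make no claim that the search over $\Theta_n$ is computationally efficient.
\end{remark}

\section{Properties of the Estimators}\label{prop}
\subsection{Minimax rate of $\hat\lambda_n$}
\begin{thm}\label{main}
Under conditions $\mathbf A$ and $\mathbf B$,
$$n^{-\alpha(\kappa_n)}\lesssim R_n\le\sup_\Theta E|\hat\lambda_n-\lambda|\lesssim n^{-\alpha(\kappa_n)} .$$
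\end{thm}

The link with Definition \ref{def} is as follows. The mean of a statistic $g(Y_1)$, given that the aggregate claim equals $z$, is an entire function $G(z)$. The two constraints on $u=L^{-1}\log|G|$ control the bias and the variance of $g$.

The upper bound rests on two lemmas. Fix $\theta\ge1$ with $4\lambda_+e^{-\theta\Gamma}\sup_nh_n\le1$. For $\sigma\in[\sigma_-,\sigma_+]$ put
$$\epsilon^2=\sigma^2h,\qquad\kappa=\epsilon^2L,\qquad v=\epsilon^2(1+1/L),$$
so that $c_0/L\le\epsilon^2\le C$ and $c_0\le\kappa\le\kappa_n$. Define
$$w(t)=\exp\Big\{\frac{d(t)^2}{4\epsilon^2}-\theta t\Big\},\qquad w_0(t)=\min\{w(t),n^3e^{-\theta t}\},\qquad\|f\|_0=\int|f|w_0 .$$
The first lemma removes the compounding.

\begin{lem}\label{lin}
Let $(\lambda,F,\sigma),(\lambda',F',\sigma')\in\Theta$ satisfy $\sigma\ge\sigma'$ and $H\le n^{-1/4}$. Put
$$\beta=(\sigma^2-\sigma'^2)h,\qquad\rho=\lambda h(F-\delta_0)-\lambda'h(F'-\delta_0),\qquad q=\rho*\phi_v+\tfrac\beta2\phi_v'' .$$
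Then $\int|q|w\lesssim H+n^{-1/2}$.
\end{lem}
\begin{proof}
For every function $k\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\int_{-\infty}^{4L}|p-p'|k\le H\Big(2\int(p+p')k^2\Big)^{1/2}.
\end{equation}
Take $k(t)=e^{-st}$ with $s=L^{1/4}$ or $s=2L^{1/4}$. It follows that the Laplace transforms of $p$ and $p'$ at $s$ differ by at most $n^{-1/5}$. Now
$$\log\int e^{-st}p(t)\,dt=\tfrac12\sigma^2hs^2-\lambda h+O(e^{-\Gamma s})\ge-C .$$
So $\beta s^2/2-h(\lambda-\lambda')=O(e^{-\Gamma L^{1/4}})$ for both values of $s$, and therefore
\begin{equation}\label{crude}
\beta+h|\lambda-\lambda'|\le Ce^{-\Gamma L^{1/4}} .
\end{equation}
Next, $p+p'\le C\sqrt L\,e^{-d^2/(2\epsilon^2)}$. Hence $(p+p')w_0^2\le C\sqrt L\,e^{-2\theta t}$, with an extra factor $e^{-t^2/(4\epsilon^2)}$ when $t<-5\sqrt\kappa$. Also $w_0\le1/n$ on $[4L,\infty)$. So \eqref{cs} with $k=w_0$ yields
\begin{equation}\label{pp}
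\|p-p'\|_0\lesssim H+1/n .
\end{equation}

Let $\mathcal M$ be the convolution Banach algebra of measures $M$ on $S$ with norm $\|M\|=\int e^{-\theta s}|M|(ds)$. Since $w_0(t+s)\le e^{-\theta s}w_0(t)$ for $s\in S$, we have $\|M*f\|_0\le\|M\|\,\|f\|_0$. The inverse of $\Pi'$ is $\exp\{-\lambda'h(F'-\delta_0)\}$ and has norm at most $C$. By \eqref{crude} and the choice of $\theta$, $\|\rho\|\le1$. The function $z/(e^z-1)$ is analytic for $|z|<2\pi$, so we can expand
$$\frac{\rho+\zeta}{e^{\rho+\zeta}-1}=\sum_{j\ge0}b_j\zeta^j,\qquad b_j\in\mathcal M,\quad\|b_j\|\le C .$$
With $K=\lceil L\rceil$, comparison of coefficients gives
\begin{equation}\label{series}
(e^{\rho}e^{\zeta}-1)\sum_{j<K}b_j\zeta^j=\rho+\zeta+\sum_{k\ge K}r_k\zeta^k,\qquad r_k=e^\rho*\sum_{j<K}\frac{b_j}{(k-j)!}.
\end{equation}
Let $D=\frac\beta2\frac{d^2}{dt^2}$. If $\ell\sqrt a\le C$, the identity $\int(\phi_a^{(2j)})^2/\phi_a=(2j)!\,a^{-2j}$ and the Cauchy--Schwarz inequality give
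\begin{equation}\label{herm}
\int|D^j\phi_a(t)|e^{\ell|t|}dt\le Cj!\,(\beta/a)^j .
\end{equation}
We may therefore replace $\zeta$ by $D$ in \eqref{series} and apply both sides to $\phi_v$; all series converge absolutely. Put $\tau=\epsilon^2/L+\beta$. Since $e^D\phi_v=\phi_{v+\beta}$, we have $(p-p')*\phi_\tau=\Pi'*(e^\rho e^D-1)\phi_v$. Thus
\begin{equation}\label{ident}
q=\sum_{j<K}\Pi'^{-1}*b_j*(p-p')*D^j\phi_\tau-\sum_{k\ge K}r_k*D^k\phi_v .
\end{equation}
The function $\log w_0$ is Lipschitz with constant $\ell=\sqrt{3L}/\epsilon+\theta$, and $\ell\sqrt\tau\le C$. By \eqref{herm}, the $j$th term of the first sum has norm at most $Cj!(\beta/\tau)^j\|p-p'\|_0$. Since $\sum_{j<K}k!/(k-j)!\le2^kK!$, the second sum has norm at most $Cn^3(2K\beta/v)^K\le1/n$. By \eqref{crude} and \eqref{pp} we get $\|q\|_0\lesssim H+1/n$.

Finally, $|q|\le L^Ce^{-d^2/(3\epsilon^2)}$, and $w\ne w_0$ only where $d^2>12\epsilon^2L$. There $|q|w\le L^Cn^{-1/2}e^{-d^2/(24\epsilon^2)-\theta t}$, and the integral of this bound is at most $L^Cn^{-1/2}$.
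\end{proof}

\begin{lem}\label{test}
There is a function $g$ with $|g|\le L^C\sqrt n\,w$ such that $G=g*\phi_v$ satisfies
$$G(0)=n^{\alpha(\kappa)},\qquad G''(0)=0,\qquad|G|\le L^C\ \text{ on }J .$$
\end{lem}
\begin{proof}
Let $u$ be $\kappa$-admissible with $u(0)=\alpha=\alpha(\kappa)$. Put $r=L^{-2}$ and let $|\zeta|\le2r$. By \eqref{slit}, $u(\cdot+\zeta)\le C/L$ on $J$. Since $\log\Psi_\kappa$ is Lipschitz with constant $\kappa^{-1/2}$, we also have $u(\cdot+\zeta)\le(1+1/L)\Psi_\kappa$. So $(u(\cdot+\zeta)-C/L)/(1+1/L)$ is admissible, which shows that $u(\zeta)\le\alpha+C/L$.

By (T2) there is an entire $G_0$ with $G_0(0)=n^\alpha$ and $\int|G_0|^2e^{-2(L-3)u}dm\le C$. The mean value inequality gives
$$|G_0(z)|\le Cr^{-1}(1+|z|^2)\exp\Big\{(L-3)\sup_{|\zeta|\le r}u(z+\zeta)\Big\}.$$
In particular $|G_0|\le L^Cn^\alpha$ for $|z|\le r$. By Cauchy's estimate there is $a$ with $|a|\le L^C$ such that $G(z)=(1-az^2)e^{-2\theta z}G_0(z)$ has $G''(0)=0$. The bounds on $u(\cdot+\zeta)$ give $|G|\le L^C$ on $J$ and
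\begin{equation}\label{growth}
|G(z)|\le L^C\sqrt n\,(1+|z|)^4\exp\Big\{-2\theta x+\Big(1-\frac1L\Big)\frac{d(z)^2}{2v}\Big\}.
\end{equation}
Define
\begin{equation}\label{deconv}
g(t)=\frac1{\sqrt{2\pi v}}\int_{\mathbb R}G(x+iy)\,e^{(x+iy-t)^2/(2v)}dy .
\end{equation}
By Cauchy's theorem the integral does not depend on $x$. Taking $x=t$, we see that $g*\phi_v(s)$ is the average of $G$ against a rotation invariant Gaussian law centred at $s$. This average converges absolutely by \eqref{growth}, so it equals $G(s)$.

Now let $x$ be the midpoint between $t$ and a nearest point of $S$. Then $d(x)^2+(x-t)^2\le d(t)^2/2$, and hence
$$|g(t)|\le L^C\sqrt n\,(1+|x|)^4e^{-2\theta x}e^{d(t)^2/(4v)} .$$
For $t\ge0$ we have $|x-t|\le\Gamma$, and the claim follows. For $t<0$ we have $x=t/2$, and $(1+|t|)^4e^{t^2/(4v)}\le L^Ce^{t^2/(4\epsilon^2)}$ because $\epsilon^{-2}-v^{-1}=1/(vL)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
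\emph{Upper bound.} Take two parameters as in Lemma \ref{lin}, and $g$ as in Lemma \ref{test}. Then
\begin{equation}\label{pair}
\int gq=\int G\,d\rho+\tfrac\beta2G''(0)=h(\lambda'-\lambda)G(0)+\int_JG\,d\rho .
\end{equation}
Since $\alpha(\kappa)\ge\alpha(\kappa_n)$ and $1/h\le CL$, the two lemmas give
$$|\lambda-\lambda'|\lesssim n^{-\alpha(\kappa_n)}(1+\sqrt nH).$$
Apply this to the true and the estimated parameter, ordered by their volatilities. By \eqref{hell}, $E\sqrt nH\le CL^2$, and the event $H>n^{-1/4}$ has probability at most $CL^4n^{-1/2}$. The upper bound follows because $\alpha\le1/2$.

\emph{Lower bound.} Take $\sigma=\sigma_+$, so that $\kappa=\kappa_n$, and write $\phi=\phi_{\epsilon^2}$. We first imitate an atom at zero by a signed measure on $J$.

Let $\mathcal H$ be the real $L^2$ space with weight $e^{d(t)^2/(2\epsilon^2)}(1+e^t)$. If $s\in S$ is nearest to $x$, then
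$$\tfrac12d(t)^2-(t-x)^2\le\tfrac12(t-s)^2-(t-x)^2=d(x)^2-\tfrac12(t-2x+s)^2 .$$
Hence, in the complexification of $\mathcal H$,
\begin{equation}\label{norm}
\|\phi(\cdot-z)\|_{\mathcal H}\le L\exp\Big\{\frac{d(z)^2}{2\epsilon^2}+\frac{\max(x,0)}2\Big\}.
\end{equation}
Let $\mathcal C$ be the set of functions $\xi*\phi+f$, where $\|f\|_{\mathcal H}\le n^{-1/2}$ and $\xi$ is a finitely supported signed measure on $J$ with $\int e^x|\xi|(dx)\le1$. It is a convex symmetric neighbourhood of $0$. Put
$$L'=L+2\log L+\sqrt\kappa,\qquad a=\tfrac12e^{-\alpha(\kappa)L'} .$$
We claim that $a\phi\in\mathcal C$. Otherwise the Hahn--Banach theorem gives a linear functional $\Lambda$ with $|\Lambda|\le1$ on $\mathcal C$ and $\Lambda(\phi)\ge1/a$. The function $G(z)=\Lambda(\phi(\cdot-z))$ is entire, and $|G(x)|\le e^x$ on $J$. We have $\|\Lambda\|\le\sqrt n$ and $\max(-x,0)\le d(z)\le\sqrt\kappa\,\Psi_\kappa(z)$. So \eqref{norm} gives $\log|G(z)|-x\le L'\Psi_\kappa(z)$. Thus $(\log|G|-x)/L'$ is admissible, and $1/a\le G(0)\le e^{\alpha(\kappa)L'}$. This is a contradiction.

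Write $a\phi=\xi*\phi+f$ accordingly. Let $F_*$ be the law on $J$ with density proportional to $e^{-x}$. If $Q=\infty$, put $t_0=\infty$ and $K=1$. Otherwise put $t_0=4Q+2\sqrt\kappa$ and $K=\lceil t_0/\Gamma\rceil+1\le C\sqrt\kappa$. Let $p_*=\sum_{j=0}^KF_*^{*j}*\phi$. Then
\begin{equation}\label{pstar}
1/p_*(t)\lesssim e^{d(t)^2/(2\epsilon^2)}(1+e^t),\qquad t<t_0 .
\end{equation}
For $t\le\Gamma/2$ this follows from $p_*\ge\phi$. For larger $t$, a nearest point $s\in S$ lies in $jJ$ for some $1\le j\le K$. Requiring each summand to be within $1/(jL)$ of $s/j$ shows that $F_*^{*j}$ gives mass at least $L^{-CK}e^{-t}$ to $[s-1/L,s+1/L]$. On this interval $\phi(t-\cdot)\ge c_0\phi(t-s)$, which proves \eqref{pstar}.

If $Q<\infty$ and $t\ge t_0$, then $|f(t)|\le2\phi(t-Q)$, and
$$\int_{t_0}^\infty\frac{\phi(t-Q)^2}{\phi(t)}dt\le\exp\Big\{\frac{Q^2-(t_0-2Q)^2/2}{\epsilon^2}\Big\}\le\frac1n .$$
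In both cases we conclude that $\int f^2/p_*\lesssim1/n$. Moreover $|\int f|\le C\|f\|_{\mathcal H}$. So the measure $\bar\xi=\xi+(\int f)F_*$ has total mass $a$ and total variation at most $2$, and $q_*=(\bar\xi-a\delta_0)*\phi$ satisfies $\int q_*^2/p_*\lesssim1/n$.

We now pass to risk processes. Let $\bar\xi=\bar\xi_+-\bar\xi_-$ be the Jordan decomposition. For small $\eta>0$ and $0\le s\le1$ define
$$\lambda_sF_s=\lambda_-F_*+\eta\{s\bar\xi_++(1-s)\bar\xi_-\}.$$
These parameters belong to $\Theta$, and $F_s\ge F_*/2$ and $\lambda_1-\lambda_0=\eta a$. Let $p_s$ be the density of $Y_1$, and let $\pi_k$ be the Poisson probabilities with mean $\lambda_sh$. Then
$$\partial_sp_s=h\eta\sum_{k\ge0}\pi_k\,q_**F_s^{*k}.$$
Since $\pi_{k+j}/\pi_k\ge(\lambda_sh)^j2^{-k-j}/j!$, we have $p_s\ge L^{-CK}2^{-k}\pi_k\,p_**F_s^{*k}$ for every $k$. For a probability measure $M$, the Cauchy--Schwarz inequality gives $\int(q_**M)^2/(p_**M)\le\int q_*^2/p_*$. By Minkowski's inequality,
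$$\|\partial_s\sqrt{p_s}\|_2\le h\eta L^{CK}\sum_{k\ge0}\sqrt{2^k\pi_k}\,\Big(\int\frac{q_*^2}{p_*}\Big)^{1/2}\lesssim\eta n^{-1/2}.$$
Choose $\eta=L^{-C\sqrt\kappa}$ with $C$ so large that $\|\sqrt{p_1}-\sqrt{p_0}\|_2\le1/(2\sqrt n)$. The laws of the whole record for $s=0$ and $s=1$ are then within $1/2$ in total variation. Le Cam's two-point bound gives $R_n\ge\eta a/4$, which is the assertion.
\end{proof}

\subsection{Asymptotic Normality of $\widetilde\lambda_n$}
Below the critical value the logarithmic factors can be removed.

\begin{thm}\label{clt}
Assume $\mathbf A$ and $\mathbf B$. If $\limsup\kappa_n<\kappa_c$, then, uniformly over $\Theta$,
$$\sqrt{T_n}\,(\widetilde\lambda_n-\lambda)\xrightarrow{D}N(0,\lambda).$$
If $\liminf\kappa_n>\kappa_c$, no estimator has error $O_P(T_n^{-1/2})$ uniformly over $\Theta$.
\end{thm}

For this we need a test function which is close to the indicator used in \eqref{onestep}.

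\begin{lem}\label{local}
Suppose that $\kappa_n\le\kappa_1<\kappa_c$. There is a function $g$ with $|g-I_{(-\infty,\Gamma/2]}|\le n^{-c_0}w$ such that $G=g*\phi_v$ satisfies
$$G(0)=1,\qquad G''(0)=0,\qquad|G|\le n^{-1/2-c_0}\ \text{ on }J .$$
\end{lem}
\begin{proof}
Fix $\kappa_2\in(\kappa_1,\kappa_c)$ and a $\kappa_2$-admissible $u$ with $u(0)=1/2$. For a small fixed $\eta>0$, the subharmonic function $u_1=(1+\eta)(u-\frac12)+2\eta(y^2-x^2)$ satisfies
$$u_1(0)=0,\qquad u_1(z)\le\frac{d(z)^2}{2\kappa_1}-2\eta|z|^2 .$$
Put $k=1/(2\kappa_1)-\eta>0$. For a small fixed $r>0$ let
$$\varphi(z)=\sup_{|\zeta|\le r}\big\{u_1(z-\zeta)+k(|z|^2-|z-\zeta|^2)\big\}.$$
The added term is affine in $z$, so $\varphi$ is subharmonic. Since $u_1\le k|z|^2$, we have $\varphi\le k|z|^2$, with equality for $|z|\le r$ (take $\zeta=z$). If $r$ is small enough, then
$$\varphi(z)\le\frac{d(z)^2}{2\kappa_1}-\eta|z|^2\ \text{ on }\mathbb C,\qquad\varphi(z)\le-\frac12-\eta|z|^2\ \text{ if }\dist(z,J)\le r .$$
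Indeed, for $|z|\le\Gamma/2$ the first bound is $\varphi\le k|z|^2$. For $|z|>\Gamma/2$ the shift and the affine term cost only $O(r|z|)$. The second bound follows in the same way from \eqref{slit}.

Let $\chi$ be smooth, supported in $|z|<r$, and equal to $1$ for $|z|\le r/2$. By (T3) there is $f$ with $\bar\partial f=\bar\partial\chi$ and $\int|f|^2e^{-2L\varphi}dm\le Cn^{-kr^2/2}$. The function $G=\chi-f$ is entire. Note that $L/\kappa_1\le1/v+C$. The mean value inequality on discs of radius $1/L$ gives $|G(x)|\le n^{-1/2-c_0}e^{-x}$ on $J$, and
$$|G(z)|\le L^Ce^{d(z)^2/(2v)-c_0L|z|^2},\qquad|G(z)-1|\le n^{-c_0}e^{|z|^2/(2v)-c_0L|z|^2}.$$
For $|z|\le r/3$ the last bound comes from $G-1=-f$. For $|z|>r/3$ it follows from the preceding one after decreasing $c_0$.

In particular $G(0)-1$ and $G''(0)$ are $O(n^{-c_0})$. Multiplying $G$ by $a+bz^2$, with $a-1$ and $b$ of this order, we arrange $G(0)=1$ and $G''(0)=0$ and keep the bounds that we need. Define $g$ by \eqref{deconv}. For $t\le\Gamma/2$, apply \eqref{deconv} to $G-1$ with $x=t/2$. This gives $|g(t)-1|\le n^{-c_0}w(t)$. For $t>\Gamma/2$, the midpoint used in Lemma \ref{test} satisfies $x\ge t/2$. Hence $|g(t)|\le L^Ce^{d(t)^2/(4v)-c_0Lt^2}\le n^{-c_0}w(t)$.
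\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Suppose that $\limsup\kappa_n<\kappa_c$. Then $h\asymp1/L$, and $\lesssim$ hides only powers of $L$. Take two parameters as in Lemma \ref{lin}. Write $A(f)=\int_{-\infty}^{\Gamma/2}f$ and $e_n=e^{-c_0L^{1/4}}(H+n^{-1/2})$. By \eqref{pair} and Lemmas \ref{lin} and \ref{local},
$$h(\lambda'-\lambda)=A(q)+O(e_n).$$
Since $|A(f)|\le C\|f\|_0$, the estimates after \eqref{ident} and \eqref{crude} show that
$$A(q)=A\big(M*(p-p')*\phi_\tau\big)+O(e_n),\qquad M=\Pi'^{-1}*b_0 .$$
Taking the mass at zero is a homomorphism of $\mathcal M$, so $M\{0\}=e^{\lambda'h}(1+O(h|\lambda-\lambda'|))$. The rest of $M$ lies on $[\Gamma,\infty)$. Now $w_0(t)\ge n^{c_0}e^{-\theta t}$ when $t\le-\Gamma/2$ or $|t-\Gamma/2|\le\Gamma/4$, and $\tau\le C/L^2$. Therefore, for $s\ge\Gamma$,
$$|A(f(\cdot-s))|\le n^{-c_0}e^{-\theta s}\|f\|_0,\qquad|A(f*\phi_\tau)-A(f)|\le n^{-c_0}\|f\|_0 .$$
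Together with \eqref{crude} and \eqref{pp}, this yields
$$h(\lambda'-\lambda)=e^{\lambda'h}A(p-p')+O(e_n).$$
By \eqref{crude}, $e^{\lambda'h}$ may be replaced by $e^{\lambda h}$ here, so the relation also holds when $\sigma<\sigma'$.

Let $p$ be the true density and $p'=\hat p_n$. By \eqref{hell} and \eqref{onestep},
$$\widetilde\lambda_n-\lambda=\frac{e^{\hat\lambda_nh}}{T_n}\sum_{i=1}^n\big(I_{\{Y_i>\Gamma/2\}}-P(Y_1>\Gamma/2)\big)+o_P(T_n^{-1/2}).$$
Uniformly over $\Theta$ we have $P(Y_1>\Gamma/2)=1-e^{-\lambda h}+O(n^{-c_0})\sim\lambda h$. The first assertion follows from the Berry--Esseen theorem.

If $\liminf\kappa_n>\kappa_c$, then $\limsup\alpha(\kappa_n)<1/2$. The two parameters in the lower bound of Theorem \ref{main} then satisfy $\sqrt{T_n}\,|\lambda_1-\lambda_0|\to\infty$, while their laws stay within $1/2$ in total variation. This proves the second assertion.
\end{proof}

\section{The Exponent $\alpha(\kappa)$}\label{exp}
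\subsection{Critical value and large steps}
\begin{thm}\label{shape}
\begin{enumerate}
\item[(i)] $\alpha(\kappa)\ge\min\{\frac12,\frac{\pi\Gamma}{4\sqrt\kappa}\}$. In particular $\kappa_c\ge\pi^2\Gamma^2/4$.
\item[(ii)] $\kappa_c<\infty$, and $\kappa_c<2.83\,\Gamma^2$ if $Q\ge2\Gamma$.
\item[(iii)] If $Q<\infty$, then $\alpha(\kappa)\log\kappa\to\log\frac{\sqrt Q+\sqrt\Gamma}{\sqrt Q-\sqrt\Gamma}$ as $\kappa\to\infty$.
\item[(iv)] If $Q=\infty$, then $\alpha(\kappa)\sim C_*(\Gamma^2/\kappa)^{1/4}$ as $\kappa\to\infty$. The constant $C_*$ is absolute, and $\sqrt{8/(3\pi)}\le C_*\le8\cdot3^{1/4}/(3\pi)$.
\end{enumerate}
\end{thm}

Under $\mathbf B$ we have $\kappa_n\le CL$. So $\alpha(\kappa_n)L\ge c_0L^{3/4}$, whereas $\sqrt{\kappa_n}\log L=O(\sqrt L\log L)$. Theorem \ref{main} therefore gives $\log(1/R_n)\sim\alpha(\kappa_n)\log n$ in all cases, and \eqref{rates} follows.

\subsection{The proof of Theorem \ref{shape}}
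If $d(z)$ is replaced by $|y|$ and $J$ by a half-line, the obstacle problem can be treated by the classical hodograph method. This produces the following function.

\begin{lem}\label{hodo}
There is a subharmonic function $V$ on $\mathbb C$ with $V=0$ on $[0,\infty)$ and $0\le V\le\frac12(1+y^2)$. The function $x\mapsto V(-x)$ is concave on $[0,2/\pi]$, equals $1/2$ for $x\ge2/\pi$, and is asymptotic to $\sqrt{8x/(3\pi)}$ as $x\downarrow0$.
\end{lem}
\begin{proof}
For $\re s>0$ let
$$U(s)=\frac1{2\pi}\int_{-1}^1\frac{1-t^2}{s-it}dt,\qquad U'(s)=\frac2\pi\Big(s\arctan\frac1s-1\Big)=-\frac2\pi\int_0^1\frac{t^2\,dt}{s^2+t^2}.$$
On the boundary, $\re U(it)=\frac12\max(1-t^2,0)$ and
$$U'(it)=\begin{cases}\frac2\pi(t\artanh t-1)+it,&|t|<1,\\ \frac2\pi(t\artanh(1/t)-1),&|t|>1.\end{cases}$$
On $(0,\infty)$, $U'$ increases from $-2/\pi$ to $0$. Let
$$\Omega=\{z:\ |y|<1,\ x>\tfrac2\pi(y\artanh y-1)\}\setminus[0,\infty).$$
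The function $U'$ maps the first quadrant into the upper half-plane, and it maps the boundary of the quadrant bijectively onto that of $\Omega\cap\{y>0\}$ on the Riemann sphere. By the argument principle and reflection, $z=U'(s)$ maps $\re s>0$ conformally onto $\Omega$.

Put $V(z)=\re(U(s)-sz)$ on $\Omega$, $V=0$ on $[0,\infty)$, and $V=\frac12(1+y^2)$ elsewhere. The boundary values above show that $V$ is continuous. In $\Omega$ it is harmonic, with gradient $(-\re s,\im s)$. On the curved part of $\partial\Omega$ we have $s=iy$, so $V$ is $C^1$ across this curve. Hence $V$ is subharmonic off $[0,\infty)$. In $\Omega$ it decreases in $x$ and increases in $|y|$, which gives $0\le V\le\frac12(1+y^2)$. The mean value inequality on $[0,\infty)$ is then trivial.

Finally, at $x=-U'(s)$ with $s>0$, the derivative of $V(-x)$ equals $s$, which decreases in $x$. The asymptotic formula follows from $U'(s)\sim-2/(3\pi s^2)$ as $s\to\infty$.
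\end{proof}

\begin{proof}[Proof of Theorem \ref{shape}]
(i) The function $V((z-\Gamma)/\sqrt\kappa)$ is $\kappa$-admissible. By concavity, $V(-x)\ge\min\{1/2,\pi x/4\}$ for $x\ge0$.

(ii) Let $Z(s)=\Gamma+\frac{\pi\Gamma}2U'(s)=\Gamma s\arctan(1/s)$. Define $t_Q\ge1$ by $Z(it_Q)=Q$, with $t_\infty=1$. Let $u$ be $\kappa$-admissible. The function $2u\circ Z-1$ is subharmonic and bounded above on $\re s>0$. Its boundary values are at most $b(t)$, where $b(t)=d(Z(it))^2/\kappa$ for $|t|<t_Q$ and $b(t)=-1$ for $|t|>t_Q$. Hence
$$2u(Z(s))-1\le\frac{\re s}\pi\int_{\mathbb R}\frac{b(t)\,dt}{|s-it|^2}.$$
We have $b(t)=O(t^2)$ at zero. So the integral tends to $\int b(t)t^{-2}dt$ as $s\to0$ with $|\arg s|\le\pi/4$. This limit is negative if
\begin{equation}\label{kc}
\kappa>t_Q\int_0^{t_Q}d(Z(it))^2\,\frac{dt}{t^2}.
\end{equation}
Assume \eqref{kc}. Since $Z(s)=\pi\Gamma s/2+O(s^2)$, we get $u\le\frac12-c_0r$ on a fixed proportion of every small circle $|z|=r$. On the rest of the circle $u\le\frac12+r^2/(2\kappa)$. The mean value inequality gives $\alpha(\kappa)<1/2$. So $\kappa_c$ is at most the right side of \eqref{kc}, which is finite.

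If $Q\ge2\Gamma$, then $S=\{0\}\cup[\Gamma,\infty)$, and $t_Q<1.05$ because $Z(1.05i)<2\Gamma$. The integrand in \eqref{kc} vanishes for $t>1$. For $t<1$ we have $d(Z(it))^2=\Gamma^2(\pi^2t^2/4+k(t)^2)$, where $k(t)$ is the distance from $t\artanh t$ to $\{0\}\cup[1,\infty)$. Now $k\le1.2\,t^2$ on $[0,0.65]$, $k\le1/2$ everywhere, and $k=0$ for $t\ge0.84$. Thus $\int_0^1k^2t^{-2}dt<0.22$, and $\kappa_c<1.05(\pi^2/4+0.22)\Gamma^2<2.83\,\Gamma^2$.

(iii) Let $\mathfrak g_J$ be the Green function of $\mathbb C\setminus J$ with pole at infinity, extended by zero on $J$. Then $\mathfrak g_J(z)=\log|z|+O(1)$ at infinity, and $\mathfrak g_J(0)=\log\frac{\sqrt Q+\sqrt\Gamma}{\sqrt Q-\sqrt\Gamma}$. On the circle $|z|^2=\kappa/\log\kappa$ we have $\Psi_\kappa=\frac12+o(1)$ and $\mathfrak g_J\sim\frac12\log\kappa$. The maximum principle gives $\alpha(\kappa)\log\kappa\le\mathfrak g_J(0)+o(1)$.

For the converse put $f(z)=\sqrt\kappa\sin(z/\sqrt\kappa)$. The interval $f(J)$ tends to $J$. The function $\mathfrak g_{f(J)}\circ f$ is subharmonic, vanishes on $J$, and is at most
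$$\tfrac12\log\kappa+C+|y|/\sqrt\kappa\le(\log\kappa+2C+1)\Psi_\kappa(z).$$
Its value at $0$ tends to $\mathfrak g_J(0)$. This proves (iii).

(iv) Let $\Psi(z)=\frac12\{1+\dist(z,[0,\infty))^2\}$. Let $u_*$ be the supremum of all subharmonic $u\le\Psi$ with $u\le0$ on $[0,\infty)$. With $a=\Gamma/\sqrt\kappa<1$ we have
$$(1-a)\Psi(z)\le\Psi_\kappa(\Gamma+\sqrt\kappa z)\le\Psi(z),$$
so $(1-a)u_*(-a)\le\alpha(\kappa)\le u_*(-a)$. By Lemma \ref{hodo} and (T4),
\begin{equation}\label{sand}
V\le u_*\le\tfrac12(1+r^2)\,\omega_r\qquad\text{for }|z|<r .
\end{equation}
In a small slit disc around $0$ we thus have $u_*<1/2\le\Psi$. Poisson modification there preserves the constraints, so $u_*$ is harmonic there by Perron's theorem. By \eqref{sand}, $\zeta\mapsto u_*(-\zeta^2)$ is harmonic in a half-disc and tends to zero on its diameter. Schwarz reflection shows that $C_*=\lim_{a\downarrow0}u_*(-a)/\sqrt a$ exists. The bounds on $C_*$ follow from \eqref{sand} with $r=3^{-1/2}$.
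\end{proof}

\begin{remark}
The constants $\kappa_c$ and $C_*$ are determined exactly by the two obstacle problems. We have not found closed forms for them.
\end{remark}

\section{Comparison with the Threshold Filter}\label{filter}
The correction in \eqref{onestep} uses the values of the increments, including those below the threshold. We close by showing that no correction based on the output of the filter alone can replace it.

\begin{proposition}\label{flags}
Assume $\mathbf A$, let $h_n\to0$, and let $\vartheta_n\in(0,\Gamma]$ be deterministic. Every estimator $\lambda_n^*$ which depends only on the indicators $I_{\{|\Delta_iX|>\vartheta_n\}}$ satisfies, even if $\sigma$ is known,
$$\sup_\Theta E|\lambda_n^*-\lambda|\ge c_0\,n^{-\Gamma^2/(2\kappa_n)} .$$
\end{proposition}
\begin{proof}
Take $\sigma=\sigma_+$ and put $B(x)=P(|ch-x+\sigma W_h|\le\vartheta_n)$. This function is maximal at $x=ch$ and decreases afterwards. By the symmetry of $[-\vartheta_n,\vartheta_n]$, we have $B(\Gamma)\ge e^{-\Gamma^2/(2\epsilon^2)}B(ch)$. Fix $\Gamma'\in(\Gamma,Q)$. Since $\vartheta_n\le\Gamma$, a comparison of the two normal densities gives $B(\Gamma')\le B(\Gamma)/2$ for large $n$.

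If all claims equal $x$, an increment stays below the threshold with probability $P(\lambda,x)=EB(xN_h)$. Keeping only the term $N_h=1$ in the first bound, we get
$$P(\lambda,\Gamma)-P(\lambda,\Gamma')\ge c_0he^{-\Gamma^2/(2\epsilon^2)}B(ch),\qquad|\partial_\lambda P(\lambda,x)|\le hB(ch).$$
So for $\lambda'-\lambda=c_0e^{-\Gamma^2/(2\epsilon^2)}$ there are $x,x'\in[\Gamma,\Gamma']$ with $P(\lambda,x)=P(\lambda',x')$. The indicators have the same law under these two parameters. As $e^{-\Gamma^2/(2\epsilon^2)}=n^{-\Gamma^2/(2\kappa_n)}$, the proof is complete.
\end{proof}

By Theorem \ref{shape}(i), $\alpha(\kappa)>\Gamma^2/(2\kappa)$ for every $\kappa>\Gamma^2$. So if $\kappa_n\to\kappa>\Gamma^2$, the filter loses a power of $n$. For $\Gamma^2<\kappa<\pi^2\Gamma^2/4$ it cannot reach the rate $T_n^{-1/2}$, while $\widetilde\lambda_n$ has the same limit law as if every claim had been observed.

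\end{document}
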